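# Knots are necessary and sufficient for ordering particle filters and particle MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bon and Lee recently showed that knots, a class of transformations of Feynman–Kac models, reduce the asymptotic variance of a particle filter. We prove a converse and an exact finite-sample version. On path space and with positive potentials, a modified model is either produced by knots or, for some test function and allocation of particles, inflates the asymptotic variance by an arbitrarily large factor. Under Poisson resampling, knots order the whole moment generating function of every estimate, at every population size. The estimates need not be in convex order, so existing comparison theory for pseudo-marginal algorithms does not apply. We show that pseudo-marginal chains with Barker's acceptance rule are governed by a strictly weaker order. It follows that knots never increase the asymptotic variance of the resulting particle MCMC algorithm, for any function of the parameter. Finally, we show that no fixed-size resampling scheme has these exact guarantees, and that Poisson resampling is the least noisy branching rule that does.

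*Keywords:* Particle filters, Feynman–Kac models, Peskun ordering, pseudo-marginal algorithms, Rao–Blackwellisation

## 1 Introduction

A single inference problem admits many particle filters. One can change the proposals, resample with auxiliary weights (Pitt and Shephard, 1999), twist the model (Guarniero et al., 2017; Heng et al., 2020), or integrate out part of the state (Chen and Liu, 2000). In Markov chain Monte Carlo (MCMC), comparable choices are guided by the ordering of Peskun (1973) and Tierney (1998). It holds for all test functions and requires nothing of the target.

Results of this kind for particle filters are scarce. Chopin (2004) gave conditions under which marginalisation lowers the asymptotic variance, whilst Johansen and Doucet (2008) showed by example that full adaptation can raise it. Bon and Lee (2025) reconciled the two by introducing knots. They proved that knots partially order Feynman–Kac models and reduce each term of the asymptotic variance under multinomial resampling.

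Three questions remain. The first is whether anything other than a knot carries such a guarantee. Bon and Lee point to twisted models as a direction to explore. The second is whether a guarantee exists for a finite population. Robert and Roberts (2021) observe that it is unclear whether the Rao–Blackwellised particle filter is a Rao–Blackwellisation in the literal sense. The third is whether a better filter gives a better particle MCMC algorithm (Andrieu et al., 2010). Andrieu and Vihola (2016) showed that a smaller variance of the likelihood estimate does not ensure this, and that convex order does.

This paper addresses all three. We identify the knot order with an intertwining relation, in the sense of Rogers and Pitman (1981), and show that a variance ordering forces this relation even if it only holds up to a constant. This converse is analogous to the theorem of Blackwell (1953) on the comparison of experiments. It also lets us show that the Johansen–Doucet phenomenon occurs for every non-trivial change of proposal or twist in a model without atoms.

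For finite populations we use Poisson resampling with externally supplied scales, and prove an ordering of moment generating functions. Convex order can fail. Our main tool for particle MCMC is therefore a new comparison theorem: with the acceptance rule of Barker (1965), pseudo-marginal chains are ordered as soon as the Stieltjes transforms of their weights are ordered. The outcome is a Peskun-type theorem for particle MCMC, valid for every model, horizon and population size. With the Metropolis rule it holds up to a factor of two.

Section 2 gives background and Section 3 characterises the knot order. Sections 4 and 5 contain the finite-sample and particle MCMC orderings, and Theorem 5.5 collects the equivalences. Section 6 shows what fails with other resampling and acceptance rules. Section 7 gives applications. All proofs are in the appendix.

## 2 Background

### 2.1 Notation

All spaces are standard Borel and $[i:j]=\{i,\dots,j\}$. For a measure $\mu$, kernels $K,L$ and a function $\varphi$, we use the usual notation $\mu(\varphi)$, $K(\varphi)$, $\mu K$ and $LK$. For $G\ge0$, the twisted kernel is $K^G(x,dy)=K(x,dy)G(y)/K(G)(x)$ where $0<K(G)(x)<\infty$, and $K^G(x,\cdot)=K(x,\cdot)$ elsewhere.

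### 2.2 Discrete-time Feynman–Kac models

A model $\mathcal M$ of horizon $n$ has state spaces $\mathsf X_0,\dots,\mathsf X_n$ and an output space $\mathsf X_{n+1}=\mathsf E$. It consists of an initial law $M_0$, Markov kernels $M_p$ from $\mathsf X_{p-1}$ to $\mathsf X_p$ for $p\in[1:n+1]$, and potentials $G_p:\mathsf X_p\to[0,\infty)$ for $p\in[0:n]$. Set
$$
Q_p(x,\cdot)=G_{p-1}(x)M_p(x,\cdot),\qquad \gamma_0=M_0,\qquad \gamma_p=\gamma_{p-1}Q_p,\qquad H_p=Q_{p+1}\cdots Q_{n+1}.
$$
We assume $0<\gamma_p(1)<\infty$ and write $\eta_p=\gamma_p/\gamma_p(1)$. The target is $\Gamma=\gamma_{n+1}=\gamma_pH_p$, with normalising constant $Z=\Gamma(1)$.

The kernel $M_{n+1}$ is integrated rather than simulated. The usual updated model has $M_{n+1}=\mathrm{Id}$, and allowing other choices lets us treat terminal knots like any other. We identify models whose potentials $G_p$ agree $\gamma_p$-a.e. and whose kernels $M_{p+1}$ agree $G_p\gamma_p$-a.e.

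We call $\mathcal M$ a *path model* if $\mathsf X_p$ consists of paths $x_{0:p}$, each $M_p$ with $p\in[1:n]$ appends one coordinate, and $M_{n+1}=\mathrm{Id}$. A usual model becomes a path model by storing ancestral lines.

### 2.3 Particle filters and asymptotic variance

> **Algorithm 1: A particle filter**
> 1. Draw $N_0$ independent particles from $M_0$.
> 2. For $p\in[1:n]$, select $N_p$ ancestors independently with probabilities proportional to $G_{p-1}$, and move each with $M_p$.
>
> **Output:** $\Gamma^N(\varphi)=\eta^N_n(Q_{n+1}\varphi)\prod_{p<n}\eta_p^N(G_p)$, where $\eta^N_p$ is the empirical measure at time $p$.

An *allocation* is a vector $c\in(0,\infty)^{n+1}$, with $N_p=\lceil c_pN\rceil$. The asymptotic variance of $\Gamma^N(\varphi)/Z$ is (Del Moral, 2004; Lee and Whiteley, 2018)
$$
\sigma_c^2(\varphi)=\sum_{p=0}^n\frac{v_p(\varphi)}{c_p},\qquad v_p(\varphi)=\frac{\gamma_p(1)^2}{Z^2}\operatorname{Var}_{\eta_p}(H_p\varphi).
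$$
We work with this expression directly and write $\sigma^2$ when every $c_p=1$.

Quantities of a second model $\mathcal M^*$ carry an asterisk. Two models with the same horizon are *matched* if $\Gamma^*=\Gamma$ and $\gamma_p^*(1)=\gamma_p(1)$ for all $p$. The second condition is only a normalisation. It is met by multiplying the $G_p^*$ by constants with product one, which does not affect Algorithm 1.

### 2.4 Knots

Following Bon and Lee (2025), a knot $\mathcal K=(t,R,K)$, with $t\in[0:n]$ and Markov kernels $R,K$, is compatible with $\mathcal M$ if $M_t=RK$, up to the null sets above. When $t=0$, $R$ is a probability measure. The model $\mathcal K*\mathcal M$ has
$$
M_t^*=R,\qquad G_t^*=K(G_t),\qquad M_{t+1}^*=K^{G_t}M_{t+1},
$$
and is otherwise unchanged. For $t=n$ and $\varphi=1$ this is their terminal knot for normalising constants. We write $\mathcal M^*\preccurlyeq\mathcal M$ if $\mathcal M^*$ is obtained from $\mathcal M$ by finitely many knots.

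### 2.5 Pseudo-marginal algorithms

Let $\pi$ be a target on a parameter space and $q$ a proposal kernel. Let $r(\theta,\theta')$ be the Hastings ratio of Tierney (1998). It is the density of $\pi(d\theta')q(\theta',d\theta)$ with respect to $\pi(d\theta)q(\theta,d\theta')$ on the symmetric set where these are equivalent, and it is zero elsewhere.

Let $P_\theta$ be the law of a non-negative weight $W_\theta$ with mean one, measurable in $\theta$. From $(\theta,w)$ with $w>0$, the pseudo-marginal chain (Andrieu and Roberts, 2009) proposes $\theta'\sim q(\theta,\cdot)$ and $w'\sim P_{\theta'}$. It accepts with probability
$$
\frac{rw'}{w+rw'}\quad\text{(Barker)}\qquad\text{or}\qquad 1\wedge\frac{rw'}{w}\quad\text{(Metropolis)}.
$$
Both chains are reversible for $\pi(d\theta)\,wP_\theta(dw)$. For $f\in L^2(\pi)$, let $\operatorname{var}_B(f)$ and $\operatorname{var}_M(f)$ denote the respective limits in $[0,\infty]$ of $T^{-1}\operatorname{Var}\sum_{k=1}^Tf(\theta_k)$ at stationarity. In particle MCMC, $W_\theta$ is the ratio of the estimated to the true likelihood.

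## 3 Characterising the knot order

### 3.1 Intertwined models

We first describe the knot order without reference to a sequence of operations.

**Definition 3.1 (Intertwining).** $\mathcal M^*$ is intertwined with $\mathcal M$ if there are Markov kernels $L_p$ from $\mathsf X_p^*$ to $\mathsf X_p$, with $L_{n+1}=\mathrm{Id}$, such that
$$
M_0^*L_0=M_0,\qquad Q_p^*L_p=L_{p-1}Q_p\quad\gamma^*_{p-1}\text{-a.e. for }p\in[1:n+1].
$$

A particle $x^*$ then stands for the distribution $L_p(x^*,\cdot)$ of particles of the original model. Iterating the definition gives, almost everywhere,
$$
\gamma_p^*L_p=\gamma_p,\qquad G_p^*=L_p(G_p),\qquad H_p^*=L_pH_p. \tag{1}
$$
In particular, intertwined models are matched.

**Proposition 3.2 (Knots and intertwinings).** $\mathcal M^*\preccurlyeq\mathcal M$ if and only if $\mathcal M^*$ is intertwined with $\mathcal M$. In that case $\mathcal M^*=\mathcal K_n*\cdots*\mathcal K_0*\mathcal M$ with $\mathcal K_t=(t,M_t^*,L_t)$.

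Thus any sequence of knots can be replaced by one knot per time, applied in ascending order.

### 3.2 Necessity of knots

In the converse the competitor is unrestricted. It may use any state spaces, auxiliary variables, proposals or look-ahead.

**Theorem 3.3 (Necessity of knots).** Let $\mathcal M$ be a path model with strictly positive potentials and $\sigma^2(1)<\infty$, and let $\mathcal M^*$ be matched with $\mathcal M$. Exactly one of the following holds.

1. $\mathcal M^*\preccurlyeq\mathcal M$, and $v_p^*(\varphi)\le v_p(\varphi)$ for all $p$ and all $\varphi\in L^1(\Gamma)$.
2. For every $C<\infty$ there are an allocation $c$ and a bounded $\varphi\ge0$ with $\sigma_c^{*2}(\varphi)>C\sigma_c^2(\varphi)$.

The variance inequality in the first alternative is that of Bon and Lee (2025). The new statement is that there is no intermediate case. A modification that is not made of knots cannot be repaired by giving it a fixed multiple of the particles.

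### 3.3 Twisted models

For the most familiar modifications, we need neither unequal allocations nor unnormalised estimates. Guided, auxiliary and twisted filters are all path models on the original spaces. Normalised estimates correspond to test functions with $\Gamma(\varphi)=0$.

**Theorem 3.4 (No twist is uniformly better).** Let $\mathcal M$ be as in Theorem 3.3, and suppose that $M_0$ and every $M_p(x,\cdot)$, $p\in[1:n]$, have no atoms. Let $\mathcal M^*$ be a matched path model on the same spaces. If $\sigma^{*2}(\varphi)\le\sigma^2(\varphi)$ for all bounded $\varphi$ with $\Gamma(\varphi)=0$, then $\mathcal M^*=\mathcal M$.

Every non-trivial twist therefore worsens some smoothing expectation, even when the terminal time is left untwisted. Adapted knots escape this conclusion because they also shift the state in time.

## 4 Finite-sample ordering from knots

### 4.1 Poisson resampling

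Fix positive *scales* $a=(a_0,\dots,a_n)$.

> **Algorithm 2: A Poisson particle filter**
> 1. Draw a Poisson$(a_0)$ number of independent particles from $M_0$.
> 2. For $p\in[0:n-1]$, each particle $x$ independently has a Poisson number of children with mean $g_p(x)=a_{p+1}G_p(x)/a_p$. Draw the children independently from $M_{p+1}(x,\cdot)$.
>
> **Output:** $\Gamma^a(\varphi)=a_n^{-1}\sum_xQ_{n+1}(\varphi)(x)$, summed over the particles at time $n$.

Branching with preset scales goes back to Kahn and Harris (1951). Poisson offspring are used for filtering by Crisan et al. (1999), and for particle MCMC by Cąkała et al. (2021), with rates normalised by the current population.

The expected population at time $p$ is $N_p=a_p\gamma_p(1)$, which is the same for matched models. For later use, we also allow any *branching rule*, meaning a family of laws for the number of children $\xi$, indexed by its mean $g$. Write $\kappa(g)=\mathbb E[\xi(\xi-1)]/g^2$ and $\kappa(0)=1$. The Poisson rule has $\kappa\equiv1$.

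**Proposition 4.1 (Exact variance).** For any branching rule and $0\le\varphi\in L^1(\Gamma)$, the estimate $\Gamma^a(\varphi)$ is unbiased and
$$
\operatorname{Var}\Gamma^a(\varphi)=\sum_{p=0}^{n-1}\frac{\gamma_p\{\kappa(g_p)(H_p\varphi)^2\}}{a_p}+\frac{\gamma_n\{(H_n\varphi)^2\}}{a_n}. \tag{2}
$$
For the Poisson rule, this gives
$$
\operatorname{Var}\{\Gamma^a(\varphi)/Z\}=\sum_{p=0}^n\frac{v_p(\varphi)+\Gamma(\varphi)^2/Z^2}{N_p}. \tag{3}
$$

In practice one takes $a_p=N/\tilde\gamma_p(1)$, where $\tilde\gamma_p(1)$ comes from a deterministic approximation or an independent pilot run. If the pilot is positive and unbiased, the relative variance of the likelihood estimate is exactly $(\sigma^2(1)+n+1)/N$. The orderings below hold however poor the scales are.

### 4.2 Ordering of moment generating functions

**Theorem 4.2 (Finite-sample ordering).** Let $\mathcal M^*\preccurlyeq\mathcal M$ and $a_p^*\ge a_p$ for all $p$. Then Algorithm 2 satisfies
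$$
\mathbb E\exp\{\Gamma^{*a^*}(\varphi)\}\le\mathbb E\exp\{\Gamma^a(\varphi)\}\qquad\text{for every }\varphi\in L^1(\Gamma).
$$

Since $\varphi$ can be multiplied by any real number, knots improve the Chernoff bounds for both tails. They also reduce the probability that the likelihood estimate is zero. By conditioning, the theorem extends to random scales from a pilot run common to both filters.

Algorithm 1 retains a tail ordering on the large deviation scale. For finite spaces, positive potentials and $N_p=N$, the empirical measures $\eta^N_{0:n}$ satisfy a large deviation principle with rate
$$
\mathrm{KL}(\mu_0\,|\,M_0)+\sum_{p=1}^n\mathrm{KL}\big(\mu_p\,\big|\,\mu_{p-1}Q_p/\mu_{p-1}(G_{p-1})\big) \tag{4}
$$
(Del Moral and Guionnet, 1998). The rate $I(m)$ for $\Gamma^N$ is the infimum of (4) subject to $\mu_nQ_{n+1}\prod_{p<n}\mu_p(G_p)=m$.

**Proposition 4.3 (Large deviations).** If two such models satisfy $\mathcal M^*\preccurlyeq\mathcal M$, then $I^*\ge I$.

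## 5 Ordering particle MCMC

### 5.1 A comparison theorem for Barker's rule

Andrieu and Vihola (2016) order pseudo-marginal chains whose weights are in convex order. Knots do not provide this.

**Example 5.1 (Knots do not give convex order).** Let $n=1$, let $M_0$ be uniform on $\{1,2\}$, and take $G_0(x)=x$, $M_1=\mathrm{Id}$, $G_1(x)=2/x$ and $a=(1,t)$. Apply the adapted knot at time zero, for which $R$ is a point mass and $K=M_0$. The integer-valued variables $T=t\Gamma^a(1)$ and $T^*=t\Gamma^{*a}(1)$ satisfy
$$
\log\mathbb Ez^{T}=\tfrac12e^{2t(z-1)}+\tfrac12e^{t(z^2-1)}-1,\qquad \log\mathbb Ez^{T^*}=e^{t(z-1)+t(z^2-1)/2}-1.
$$
Up to $O(t^3)$, this gives $\mathbb P(T=0)-\mathbb P(T^*=0)=t^2/8$ and $\mathbb P(T=1)-\mathbb P(T^*=1)=-t^2/2$. Hence
$$
\mathbb E(T\wedge2)-\mathbb E(T^*\wedge2)=t^2/4+O(t^3).
$$
For small $t$, $T^*$ is therefore not below $T$ in convex order. In particular, no coupling makes it a conditional expectation of $T$.

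We use a weaker order instead.

**Definition 5.2 (Stieltjes order).** For non-negative variables with mean one, $W^*\le_S W$ means that $\mathbb E[1/(W^*+s)]\le\mathbb E[1/(W+s)]$ for all $s>0$.

**Theorem 5.3 (Ordering of Barker chains).**

1. Consider two pseudo-marginal chains with the same $\pi$ and $q$. If $W_\theta^*\le_SW_\theta$ for every $\theta$, then $\operatorname{var}^*_B(f)\le\operatorname{var}_B(f)$ for every $f\in L^2(\pi)$.
2. If $W^*\le_SW$ fails, there is a chain on three parameter values for which replacing $W$ by $W^*$ at one value increases some $\operatorname{var}_B(f)$. If $W^*$ is not below $W$ in convex order, the same holds for $\operatorname{var}_M(f)$.

The Stieltjes order is thus to Barker's rule what convex order is to the Metropolis rule.

The proof views the chain as an electrical network. Under Barker's rule, each edge consists of conductances $w$ and $rw'$ in series. Response functions of such networks classically extend analytically and preserve a half-plane (see Anderson and Duffin, 1969, for the underlying algebra). Here this makes the first variation of the variance with respect to $P_\theta$ a positive mixture of the functions $w^2/(w+s)$, up to a linear term.

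### 5.2 Variance reduction from knots

**Theorem 5.4 (Knots order particle MCMC).** For each $\theta$, let $\mathcal M^*_\theta\preccurlyeq\mathcal M_\theta$ be models whose normalising constant is the likelihood. Estimate it by Algorithm 2, using scales $a^*(\theta)\ge a(\theta)$ or a common pilot run. Then, for every proposal $q$ and every $f\in L^2(\pi)$,
$$
\operatorname{var}_M^*(f)\le\operatorname{var}_B^*(f)\le\operatorname{var}_B(f)\le2\operatorname{var}_M(f)+\operatorname{Var}_\pi(f).
$$

No mixing or boundedness condition is imposed. Taking $\mathcal M^*_\theta=\mathcal M_\theta$ shows that adding particles at any one time never harms the Barker chain.

We can now collect the results.

**Theorem 5.5 (Equivalence of the orderings).** Let $\mathcal M$ be a path model with strictly positive potentials and $\sigma^2(1)<\infty$. For any matched $\mathcal M^*$, the following are equivalent.

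1. $\mathcal M^*\preccurlyeq\mathcal M$.
2. $\mathcal M^*$ is intertwined with $\mathcal M$.
3. $\mathbb E\exp\Gamma^{*a}(\varphi)\le\mathbb E\exp\Gamma^a(\varphi)$ for all scales $a$ and all bounded $\varphi$.
4. For all $a$ and all bounded $\varphi\ge0$ with $\Gamma(\varphi)>0$, replacing the weight $\Gamma^a(\varphi)/\Gamma(\varphi)$ by $\Gamma^{*a}(\varphi)/\Gamma(\varphi)$ in a pseudo-marginal chain never increases any $\operatorname{var}_B(f)$.
5. For some $C<\infty$, $\sigma_c^{*2}(\varphi)\le C\sigma_c^2(\varphi)$ for all allocations $c$ and all bounded $\varphi\ge0$.

## 6 The role of resampling

Example 5.1 and Theorem 5.3 show that the exact ordering fails for the Metropolis rule. We now consider alternatives to Poisson resampling.

A *fixed-size scheme* maps weights $w_{1:N}$ to random offspring counts $\xi_{1:N}$ that sum to $N$ and satisfy $\mathbb E\xi_i=Nw_i/\sum_jw_j$. It replaces the selection step of Algorithm 1, with $N_p=N$.

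**Proposition 6.1 (No exact ordering at fixed size).** For every fixed-size scheme and every $N$, there are a finite model and a knot with $\operatorname{Var}\Gamma^{*N}(1)>\operatorname{Var}\Gamma^N(1)$.

For the schemes usually preferred in practice (Douc et al., 2005), even the asymptotic ordering is lost. Let the weights be independent with a finitely supported law $F$ on $(0,\infty)$, with mean one and largest atom $h$. For an atom $g<h$, put
$$
\kappa_N(g)=\frac{\mathbb E\sum_i\xi_i(\xi_i-1)1\{w_i=g\}}{NF(\{g\})g^2}.
$$
Multinomial resampling has $\kappa_N(g)\to1$.

**Theorem 6.2 (Asymptotic ordering forces resampling noise).** Suppose that a fixed-size scheme satisfies
$$
\limsup_{N\to\infty} N\{\operatorname{Var}\Gamma^{*N}(\varphi)-\operatorname{Var}\Gamma^N(\varphi)\}\le0
$$
for all finite models, knots and test functions. Then $\liminf_N\kappa_N(g)\ge(1-h^{-1/2})^2$ for all $F$ and $g$ as above. Residual, stratified and systematic resampling each violate this bound.

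For branching rules the classification is complete.

**Theorem 6.3 (Optimality of the Poisson rule).** Consider a branching rule with finite $\kappa$. The following are equivalent.

1. $\operatorname{Var}\Gamma^{*a}(\varphi)\le\operatorname{Var}\Gamma^a(\varphi)$ for all $\mathcal M$ with positive potentials, all $\mathcal M^*\preccurlyeq\mathcal M$, all $a$, and all $0\le\varphi\in L^1(\Gamma)$.
2. $\kappa>0$ and $1/\kappa$ is concave on $(0,\infty)$.

Every such rule has $\kappa\ge1$, so its variance (2) is at least that of the Poisson rule.

## 7 Applications and examples

### 7.1 Full adaptation

Write the guided filters for a state-space model as path models. They differ in their proposals, but share the kernels $M_p(x,dx')G_p(x')$.

The adapted model $\mathcal M^\diamond$ has state $x_{0:p-1}$ at time $p$, and a single state at time zero. Its components are
$$
G_p^\diamond=M_p(G_p),\qquad M^\diamond_{p+1}=M_p^{G_p},\qquad p\in[0:n].
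$$
These depend only on the shared kernels. Since $Q^\diamond_{p+1}M_{p+1}=M_pQ_{p+1}$, the choice $L_p=M_p$ for $p\le n$ intertwines $\mathcal M^\diamond$ with every guided filter.

The usual case for full adaptation concerns the weights at one step. Theorem 5.4 gives a global statement. With Poisson resampling and Barker's rule, and at any given scales, no guided filter yields a smaller MCMC asymptotic variance for any function of the parameter.

### 7.2 Marginalisation

Let the hidden state be $(U_p,V_p)$, with observations $y_p$. The collapsed filter has state $u_{0:p}$, and draws $U_{p+1}$ from its conditional law given $u_{0:p}$ and $y_{0:p}$. Its potential is $L_p(G_p)$, where
$$
L_p(u_{0:p},\cdot)=\delta_{u_p}\otimes\mathrm{Law}(V_p\mid u_{0:p},y_{0:p-1}).
$$
The intertwining with the bootstrap model is then Bayes' rule. Theorems 4.2 and 5.4 therefore apply to collapsed filters of this form, including the mixture Kalman filter with prior proposals. They apply equally to the scale-mixture knots for Student noise in Bon and Lee (2025).

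## 8 Discussion

Theorem 5.5 shows that the knot order can be recovered from asymptotic variances, from finite-sample generating functions, or from the efficiency of MCMC. In its setting, a search for uniformly safe modifications of a model is a search for tractable kernels $L_p$. Twisting can still give large gains for particular test functions.

The results have limits. Costs are matched in expected numbers of particles, so the price of evaluating $K(G_t)$ and sampling from $K^{G_t}$ must be assessed separately. The exact orderings use scales that do not adapt to the run itself. Theorem 5.4 covers functions of the parameter only. The converse uses positive potentials and test functions of the whole path, and we have not characterised the weaker order defined by functions of the terminal state alone.

## A Proof of main results

### Proposition 3.2

*Proof.* A knot $(t,R,K)$ gives an intertwining with $L_t=K$ and all other $L_p=\mathrm{Id}$, because $M_t^*K=M_t$ and $Q^*_{t+1}=KQ_{t+1}$. Intertwinings compose by composing their kernels. The exceptional sets remain null by the first identity in (1).

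Conversely, suppose the models are intertwined. The knot $\mathcal K_0$ is compatible since $M_0=M_0^*L_0$. Suppose $\mathcal K_0,\dots,\mathcal K_{t-1}$ have been applied. At times $p<t$, the resulting model has kernels $M_p^*$ and potentials $L_p(G_p)=G_p^*$. At time $t$ its kernel is $L_{t-1}^{G_{t-1}}M_t$.

Dividing $Q_t^*L_t=L_{t-1}Q_t$ by $G^*_{t-1}$ shows that this kernel equals $M_t^*L_t$, $G^*_{t-1}\gamma^*_{t-1}$-a.e. For $t\le n$, this says that $\mathcal K_t$ is compatible. For $t=n+1$, it says that the final model is $\mathcal M^*$. ∎

### Theorem 3.3

*Proof.* If $\mathcal M^*\preccurlyeq\mathcal M$, then (1) and Jensen's inequality give $v_p^*\le v_p$, which excludes the second alternative.

Now suppose the second alternative fails for some $C$. As $\sigma^2(1)<\infty$, every $v_q(\varphi)$ is finite for bounded $\varphi$. Fix $p$ and let $c_q\to\infty$ for $q\ne p$. This gives $v_p^*(\varphi)\le Cv_p(\varphi)$ for all bounded $\varphi\ge0$.

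*Step 1.* We claim that, for any $\varphi\ge0$,
$$
H_p\varphi=1\ \ \eta_p\text{-a.e.}\quad\Longrightarrow\quad H_p^*\varphi=1\ \ \eta_p^*\text{-a.e.} \tag{5}
$$
Indeed, $H_p(\varphi\wedge k)\uparrow1$, so $v_p(\varphi\wedge k)\to0$. Hence the variance of $H_p^*(\varphi\wedge k)$ under $\eta_p^*$ tends to zero. Its mean equals $\eta_pH_p(\varphi\wedge k)$ because the models are matched, and so tends to one. Since $H_p^*(\varphi\wedge k)\uparrow H_p^*\varphi$, Fatou's lemma gives (5).

*Step 2.* Let $\beta_p=H_p(1)$, which is positive and $\gamma_p$-a.e. finite. Regard functions on $\mathsf X_p$ as functions on $\mathsf E$ through $x_{0:p}$. Since $\mathcal M$ is a path model, $H_p(f\varphi)=fH_p(\varphi)$ for such $f$. Define
$$
L_p(f)=H_p^*(f/\beta_p).
$$
Then $\gamma_p^*L_p(f)=\Gamma(f/\beta_p)=\gamma_p(f)$. Together with $\gamma_p^*H_p^*=\Gamma$, this lets us ignore the null set $\{\beta_p=\infty\}$. By (5) with $\varphi=1/\beta_p$, the kernel $L_p$ is Markov almost everywhere. Redefine it to be Markov on the exceptional set.

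*Step 3.* For $\psi:\mathsf E\to[0,1]$, put $\bar\psi=H_p(\psi)/\beta_p\in[0,1]$. The function $\varphi=(1+\psi-\bar\psi)/\beta_p$ is non-negative and has $H_p\varphi=1$. Apply (5) and subtract $H_p^*(1/\beta_p)=1$ to obtain
$$
H_p^*(\psi/\beta_p)=L_p(\bar\psi)=L_pH_p(\psi/\beta_p)\quad\text{a.e.}
$$
Both sides are probability measures acting on $\psi$. Let $\psi$ range over the indicators of a countable generating algebra. The two measures then agree outside a single null set, and so $H_p^*=L_pH_p$ a.e.

*Step 4.* For $p\in[1:n]$ and $f\ge0$ on $\mathsf X_p$, Step 3 at time $p-1$ gives
$$
Q_p^*L_p(f)=H_{p-1}^*(f/\beta_p)=L_{p-1}H_{p-1}(f/\beta_p)=L_{p-1}Q_p(f).
$$
The relation for $p=n+1$ is Step 3 at time $n$, and $M_0^*L_0=M_0$ was shown in Step 2. The models are intertwined, and Proposition 3.2 applies. ∎

### Theorem 3.4

*Proof.* Let $\Pi=\Gamma/Z$. Let $w_p$ and $w_p^*$ be the densities of its marginal on $\mathsf X_p$ with respect to $\eta_p$ and $\eta_p^*$. They are proportional to $H_p(1)$ and $H_p^*(1)$. We have
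$$
\Pi(w_p)<\infty,\qquad \Pi(1/w_p)=1,\qquad \Pi(1/w_p^*)=\eta_p^*(w_p^*>0)\le1.
$$
If $\Pi(\varphi)=0$, then $v_p(\varphi)=\Pi\{w_p\,\Pi(\varphi\mid x_{0:p})^2\}$, and likewise for $v_p^*$.

We prove by downward induction that $\eta_q^*=\eta_q$. Assume this at all times after $q$, and let $A\subseteq\mathsf X_q$ be measurable. Under $\Pi$, the conditional law of $x_q$ given $x_{0:q-1}$ is absolutely continuous with respect to $M_q$, so it has no atoms.

Embed the $q$th coordinate space in $\mathbb R$ and split each section of $A$ at its conditional median. This gives a measurable $\varphi(x_{0:q})$ with $\varphi^2=1_A$ and $\Pi(\varphi\mid x_{0:q-1})=0$. For this $\varphi$, the variance terms with $p<q$ vanish in both models. Those with $p>q$ are equal and finite. Hence $\Pi(w_q^*1_A)\le\Pi(w_q1_A)$.

As $A$ is arbitrary, $w_q^*\le w_q$ $\Pi$-a.s. Therefore $1\ge\Pi(1/w_q^*)\ge\Pi(1/w_q)=1$. This forces $w_q^*=w_q$ and $\eta_q^*(w_q^*>0)=1$, so $\eta_q^*=\eta_q$.

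In a path model, $\gamma_p$ and $\gamma_{p+1}$ determine $G_p$ and $M_{p+1}$ by disintegration. The models are matched, so they coincide. ∎

### Proposition 4.1

*Proof.* By induction, the particles at time $p$ have mean measure $a_p\gamma_p$. A particle at $x$ contributes $H_p\varphi(x)/a_p$ to the output on average. This gives unbiasedness.

Expand $\Gamma^a(\varphi)^2$ over ordered pairs of terminal particles. All terms are non-negative, and they fall into three groups.

- Identical pairs contribute $\gamma_n\{(H_n\varphi)^2\}/a_n$ in expectation.
- Pairs with different initial ancestors contribute $\Gamma(\varphi)^2$, since the initial population is a Poisson process.
- Pairs whose last common ancestor is a given particle $x$ at time $p<n$ contribute
$$
\mathbb E[\xi(\xi-1)]\,\{M_{p+1}H_{p+1}\varphi(x)/a_{p+1}\}^2=\kappa(g_p(x))\{H_p\varphi(x)/a_p\}^2.
$$

Integrating the last expression against $a_p\gamma_p$ gives (2). Setting $\kappa=1$ gives (3). ∎

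### Theorem 4.2

*Proof.* Let $\Psi_p(u)=a_p(e^{u/a_p}-1)$ for $u\in(-\infty,\infty]$. This function is convex and increasing in $u$, non-increasing in $a_p$, and at least $\max(u,-a_p)$. Define
$$
u_n=Q_{n+1}\varphi,\qquad u_{p-1}=Q_p\{\Psi_p(u_p)\}.
$$
A Poisson process with finite intensity $\Lambda$ satisfies $\mathbb E\prod_xz(x)=\exp\Lambda(z-1)$ for $z\ge0$. By backward induction, the exponential of the contribution of a time-$p$ particle at $x$ has expectation $\exp\{u_p(x)/a_p\}$. Hence
$$
\log\mathbb E\exp\Gamma^a(\varphi)=M_0\{\Psi_0(u_0)\}.
$$

Take $L_p$ from Proposition 3.2. Since $u_p\ge H_p\varphi\in L^1(\gamma_p)$, the integral $L_pu_p$ is well defined almost everywhere. We have $u_n^*=L_nu_n$. If $u_p^*\le L_pu_p$ a.e., then monotonicity and Jensen's inequality give
$$
\Psi_p^*(u_p^*)\le\Psi_p(L_pu_p)\le L_p\{\Psi_p(u_p)\}.
$$
For $p\ge1$, applying $Q_p^*$ gives $u_{p-1}^*\le L_{p-1}u_{p-1}$. For $p=0$, integrating against $M_0^*$ gives the result. ∎

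### Proposition 4.3

*Proof.* Take $\mu^*_{0:n}$ with finite cost (4) for $\mathcal M^*$, so that $\mu_p^*\ll\eta_p^*$. Put $\mu_p=\mu_p^*L_p$. Then $\mu_p(G_p)=\mu_p^*(G_p^*)$ and $\mu_{p-1}Q_p=\mu^*_{p-1}Q_p^*L_p$. The two sequences therefore give the same output measure. Applying a Markov kernel to both arguments cannot increase relative entropy, so $\mu_{0:n}$ costs no more than $\mu^*_{0:n}$. ∎

### Theorem 5.3

*Proof of Part 1.* Assume $\pi(f)=0$. For a reversible kernel $B$, the spectral theorem gives
$$
\operatorname{var}(f)=2\lim_{\lambda\downarrow0}\langle f,(\lambda+\mathrm{Id}-B)^{-1}f\rangle-\pi(f^2). \tag{6}
$$
It suffices to order the inner products for fixed $\lambda>0$. They are continuous in $f\in L^2(\pi)$, so we may take $f$ bounded.

*Step 1: interpolation.* Put $\Delta_\theta=P_\theta-P_\theta^*$ and $P^t_\theta=P_\theta^*+t\Delta_\theta$ for $t\in[0,1]$. Let $B_t$ be the corresponding Barker kernel and $V(t)$ the inner product in (6). We must show that $V(0)\le V(1)$.

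For bounded $g$, define
$$
D(g;P,P')=\int\pi(d\theta)q(\theta,d\theta')P_\theta(dw)P'_{\theta'}(dw')\,\frac{w\,rw'}{w+rw'}\,\{g(\theta,w)-g(\theta',w')\}^2,
$$
where the fraction is zero if $wrw'=0$. This is bilinear in $(P,P')$. It is also symmetric, by the defining property of $r$. The variational formula for a positive operator gives $V(t)=\max_gJ_t(g)$, where
$$
J_t(g)=\int\pi(d\theta)P_\theta^t(dw)\,w\,(2fg-\lambda g^2)-\tfrac12D(g;P^t,P^t).
$$

The maximiser is $g_t=\sum_{k\ge0}(1+\lambda)^{-k-1}B_t^kf$. This series defines $g_t$ at every $(\theta,w)$ with $w>0$, and $|g_t|\le\|f\|_\infty/\lambda$. At every such point, the resolvent equation reads
$$
f(\theta)=\lambda g_t(\theta,w)+\int\frac{s}{w+s}\{g_t(\theta,w)-b\}\,\nu_\theta(ds,db). \tag{7}
$$
Here $\nu_\theta$ is the law of $(s,b)=(rw',g_t(\theta',w'))$ under $q(\theta,d\theta')P^t_{\theta'}(dw')$, restricted to $s>0$. It does not depend on $w$.

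*Step 2: the first variation.* By bilinearity and symmetry,
$$
J_{t+\delta}(g_t)=V(t)+\delta\int\pi(d\theta)\Delta_\theta(dw)\,wF_\theta(w)-\frac{\delta^2}2D(g_t;\Delta,\Delta), \tag{8}
$$
where $F_\theta(w)$ is the value at $z=g_t(\theta,w)$ of
$$
2f(\theta)z-\lambda z^2-\int\frac s{w+s}(z-b)^2\,\nu_\theta(ds,db).
$$
By (7), this $z$ maximises the quadratic. Proposition B.1 therefore gives a constant $c_\theta$ and a finite positive measure $\mu_\theta$ with
$$
wF_\theta(w)=c_\theta w+\int\frac{w^2}{w+u}\,\mu_\theta(du).
$$
Now $w^2/(w+u)=w-u+u^2/(w+u)$, and $\Delta_\theta$ integrates both $1$ and $w$ to zero. Fubini's theorem applies because $w^2/(w+u)\le w$. For each $\theta$ we obtain
$$
\int\Delta_\theta(dw)\,wF_\theta(w)=\int u^2\left\{\mathbb E\frac1{W_\theta+u}-\mathbb E\frac1{W_\theta^*+u}\right\}\mu_\theta(du)\ge0.
$$

*Step 3: summation.* The fraction in $D$ is at most $w$, so $|D(g_t;\Delta,\Delta)|\le16\|f\|_\infty^2/\lambda^2$. For $\delta>0$, (8) gives
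$$
V(t+\delta)\ge J_{t+\delta}(g_t)\ge V(t)-8\delta^2\|f\|^2_\infty/\lambda^2.
$$
Sum over $k$ steps of length $1/k$ and let $k\to\infty$ to get $V(1)\ge V(0)$. ∎

*Proof of Part 2.* Fix $s>0$. On $\{-1,0,1\}$, take
$$
\pi(0)=\frac1{1+s},\qquad \pi(\pm1)=\frac s{2(1+s)},\qquad q(\pm1,0)=1,\qquad q(0,\pm1)=\tfrac12.
$$
Use weight one at $\pm1$ and weight $W$ at $0$. Then $r(\pm1,0)=1/s$. The probability of leaving $\pm1$ is $\alpha=\mathbb E[W/(W+s)]$ for Barker's rule and $\alpha=\mathbb E[W\wedge s]/s$ for the Metropolis rule.

By symmetry, $f(\theta)=\theta$ is an eigenfunction with eigenvalue $1-\alpha$. Its asymptotic variance is $\pi(f^2)(2/\alpha-1)$. Requiring $\alpha^*\ge\alpha$ for every $s$ is the Stieltjes order in the first case. Since the means are equal, it is convex order in the second. ∎

### Theorem 5.4

*Proof.* Theorem 4.2 with negative constant $\varphi$ gives $\mathbb Ee^{-tW_\theta^*}\le\mathbb Ee^{-tW_\theta}$ for all $t>0$. Integrating against $e^{-st}dt$ gives $W_\theta^*\le_SW_\theta$. Theorem 5.3 then gives the middle inequality.

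The outer inequalities are the standard comparison of the two rules (Łatuszyński and Roberts, 2013). Barker's Dirichlet form lies between one half of the Metropolis form and the whole of it. The inequalities follow from (6) and the variational formula. ∎

### Theorem 5.5

*Proof.* Proposition 3.2 gives $1\Leftrightarrow2$, and Theorem 4.2 gives $1\Rightarrow3$. The implication $3\Rightarrow4$ follows as in the proof of Theorem 5.4.

Assume statement 4. By Theorem 5.3, the two weights satisfy $W^*\le_SW$, so
$$
\mathbb E\frac{sW^{*2}}{W^*+s}\le\mathbb E\frac{sW^2}{W+s}\qquad\text{for all }s>0.
$$
Letting $s\uparrow\infty$ orders their variances. Choose $a_p=c_p/\gamma_p(1)$ in (3) to obtain statement 5 with $C=1$. When $\Gamma(\varphi)=0$, both sides of that statement vanish. Finally, Theorem 3.3 gives $5\Rightarrow1$. ∎

### Proposition 6.1

*Proof.* Let $n=1$, let $M_0$ be uniform on $\{1/2,3/2\}$, and take $G_0(x)=x$. Let $M_1$ append an independent Bernoulli$(\delta)$ variable $b$, and put $G_1(x,b)=1\{x=1/2\}\,b/\delta$. Then $Z=1/4$.

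In the expansion of $\mathbb E\{\Gamma^N(1)^2\}$ over pairs of terminal particles, the distinct pairs contribute at most $9/4$. By unbiasedness of the scheme, the identical pairs contribute
$$
\frac1{N\delta}\,\mathbb E\big[\eta_0^N(G_0)\,\eta_0^N(G_01_{\{1/2\}})\big]=\frac1{N\delta}\Big(\frac14-\frac1{8N}\Big).
$$
After the adapted knot at time zero, the terminal particles are independent draws from $M_0^{G_0}M_1$. The identical pairs then contribute $1/(4N\delta)$. Any $\delta<1/(18N^2)$ gives the claim. ∎

### Theorem 6.2

*Proof.* Put $\delta=h^{-1/2}$. Let the initial state be $(\varepsilon,w,d)$, where $w\sim F$, $d\in\{0,1\}$ is a mark, and $\varepsilon$ is an independent uniform sign. For small $\rho>0$, we can arrange that $\mathbb P(d=1)=\rho$ and that, given $d=1$, $w$ equals $h$ with probability $\delta$ and $g$ otherwise. Take $n=1$, $G_0=w$, $M_1=M_2=\mathrm{Id}$, $G_1=1$ and $\varphi=\varepsilon d\,1\{w=g\}$.

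Apply the knot at time zero that integrates out $w$ when $d=1$ and retains everything else. Marked particles then have weight $\bar g=(1-\delta)g+\delta h\ge h^{1/2}$.

In either model, Hoeffding's inequality puts the mean weight within $N^{-1/3}$ of one, except with probability smaller than any power of $N^{-1}$. Since $\sum_i\xi_i^2\le N^2$, the exceptional event is negligible below. The signs remove all cross terms between different ancestors. In the original model, the marks and the counts are conditionally independent given the weights. Hence
$$
N\operatorname{Var}\Gamma^N(\varphi)=\{1+o(1)\}\,\rho(1-\delta)\{g+\kappa_N(g)g^2\}.
$$

In the knot-model, a marked ancestor with $\xi$ children has a Binomial$(\xi,\tau)$ number with $w=g$, where $\tau=(1-\delta)g/\bar g$. The second moment of this number is $\xi\tau+\xi(\xi-1)\tau^2$. Jensen's inequality for $\xi(\xi-1)$ gives
$$
\liminf_NN\operatorname{Var}\Gamma^{*N}(\varphi)\ge\rho\{\bar g\tau+\bar g(\bar g-1)\tau^2\}=\rho(1-\delta)\{g+(1-\delta)(1-1/\bar g)g^2\}.
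$$
The hypothesis therefore forces $\liminf_N\kappa_N(g)\ge(1-\delta)(1-1/\bar g)\ge(1-h^{-1/2})^2$.

For the named schemes, take $F$ with atoms $1/2$, $3/2$ and $100$, so that the bound is $0.81$. Write $m$ for the conditional mean of $\xi_i$ given the weights.

- Systematic resampling has $\xi_i\le1$ when $m<1$, so $\kappa_N(1/2)\to0$.
- In stratified resampling with $m<1$, a particle overlaps at most two strata, by amounts $x$ and $m-x$. Then $\mathbb E[\xi_i(\xi_i-1)]=2x(m-x)\le m^2/2$, so $\limsup\kappa_N(1/2)\le1/2$.
- In residual resampling with $1<m<2$, $\xi_i-1$ is binomial with mean $m-1$. Then $\mathbb E[\xi_i(\xi_i-1)]\le m^2-1$, so $\limsup\kappa_N(3/2)\le5/9$. ∎

### Theorem 6.3

*Proof.* Assume statement 2. By (1), the Cauchy–Schwarz inequality and Jensen's inequality,
$$
(H_p^*\varphi)^2\le L_p\{\kappa(g_p)(H_p\varphi)^2\}\;L_p\{1/\kappa(g_p)\}\le\frac{L_p\{\kappa(g_p)(H_p\varphi)^2\}}{\kappa(g_p^*)}.
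$$
Multiply by $\kappa(g_p^*)$ and integrate against $\gamma_p^*$ to order the terms of (2) with $p<n$. Jensen's inequality orders the last term.

Conversely, assume statement 1. Take $n=1$ and a two-point space with $M_0=(t,1-t)$ and $G_0=(g,g')$. Let $M_1=M_2=\mathrm{Id}$, $G_1=1$, $a=(1,1)$ and $\varphi=(y/g,y'/g')$, where $y,y'\ge0$. For the adapted knot at time zero, (2) gives
$$
\kappa(tg+(1-t)g')\,\{ty+(1-t)y'\}^2\le t\kappa(g)y^2+(1-t)\kappa(g')y'^2. \tag{9}
$$

Every rule satisfies $\kappa(g)\ge1-1/g$, since $\operatorname{Var}\xi\ge0$. If $\kappa(g)=0$ for some $g$, then (9) with $y'=0$ makes $\kappa$ vanish on $(0,\infty)$, which contradicts this bound. So $\kappa>0$. Taking $y=1/\kappa(g)$ and $y'=1/\kappa(g')$ in (9) shows that $1/\kappa$ is concave.

Finally, a positive concave function on $(0,\infty)$ is non-decreasing, and $\limsup_{g\to\infty}1/\kappa(g)\le1$. Hence $\kappa\ge1$. ∎

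## B Supporting results

We use the following representation (Schilling et al., 2012, Theorem 6.2). Suppose that $F\ge0$ on $(0,\infty)$ has a finite limit at zero, and extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}w\cdot\operatorname{Im}F(w)\ge0$. Then
$$
F(w)=c+c'w+\int_{(0,\infty)}\frac w{w+u}\,\mu(du)
$$
for constants $c,c'\ge0$ and a positive measure $\mu$.

**Proposition B.1 (Representation of the first variation).** Let $\lambda>0$ and $f\in\mathbb R$. Let $\nu$ be a finite measure on $(0,\infty)\times\mathbb R$ whose second coordinate is bounded. For $w>0$, define
$$
F(w)=\max_{z\in\mathbb R}\Big\{2fz-\lambda z^2-\int\frac s{w+s}(z-b)^2\,\nu(ds,db)\Big\}.
$$
Then $F(w)=c+\int w(w+u)^{-1}\mu(du)$ for some $c\in\mathbb R$ and a finite positive measure $\mu$ on $(0,\infty)$.

*Proof.* The case $\nu=0$ is trivial. Otherwise, put $\alpha=s/(w+s)$ and $A_k(w)=\int\alpha b^k\,d\nu$ for $k=0,1,2$. These functions are analytic on $\mathbb C\setminus(-\infty,0]$. The function $\lambda+A_0$ has no zeros there, because it is positive on the positive axis and has non-zero imaginary part elsewhere.

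For $w>0$, the maximiser and the maximum are
$$
z=\frac{f+A_1}{\lambda+A_0},\qquad F=(f+A_1)z-A_2=fz+\int\alpha\,b(z-b)\,d\nu.
$$
These formulae extend $z$ and $F$ analytically to the cut plane, where they satisfy $f-\lambda z-\int\alpha(z-b)\,d\nu=0$. Multiply this identity by $\bar z$ and add it to $F$ to obtain
$$
F(w)=2f\operatorname{Re}z-\lambda|z|^2-\int\alpha\,|z-b|^2\,d\nu.
$$
Since $\operatorname{Im}w\cdot\operatorname{Im}\alpha\le0$, we have $\operatorname{Im}w\cdot\operatorname{Im}F(w)\ge0$.

On $(0,\infty)$, the definition shows that $F$ is non-decreasing and that $-\int b^2d\nu\le F\le f^2/\lambda$. The representation therefore applies to $F+\int b^2d\nu$. Boundedness forces $c'=0$ and, by monotone convergence as $w\to\infty$, makes $\mu$ finite. ∎
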